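# Universal Tessellations for the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tessellated Wasserstein auto-encoders split a prior on $\mathbb R^d$ into $m$ regions and estimate the squared Wasserstein distance region by region. Gai and Zhang bounded the resulting measurement error for a uniform prior and a continuously differentiable transport map. We remove both assumptions and determine the optimal rate. Every prior with a finite moment of order $p>2$ has a single tessellation whose measurement error is $\mathcal O(m^{-2/d})$ for all targets of finite variance. The constant does not depend on the dimension. A lower bound matches this for all $d$ and $m$, and shows that the previously stated rate $\mathcal O(m^{-1/2})$ fails for $d\ge5$. We also bound the total error of the training loss, including the assignment of data to regions. Finally, the optimal centroidal Voronoi tessellation can be worse than ours by a power of $m$, even for the uniform prior on a ball.

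## 1 Introduction

A generative auto-encoder is trained to make the distribution $Q$ of its encoded data close to a prior $P$. The Wasserstein distance is a natural measure of closeness, but it is expensive on a large data set and inaccurate on a small random batch. The tessellated Wasserstein auto-encoder (TWAE) of Gai and Zhang (2020) therefore cuts $P$ into $m$ regions, assigns a batch of $n$ points to each region, and averages cheap local estimates of the distance.

The regions are fixed before training, so they must work for targets that are not yet known. Gai and Zhang bound the measurement error by the clustering energy of the regions, which leads to the centroidal Voronoi tessellation (CVT). Their prior is uniform, and their constant contains the squared Lipschitz constant of the transport map from $P$ to $Q$. That constant is infinite for a target with separated clusters, and in particular for a finite data set.

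In this paper, we construct a tessellation from $P$ alone such that
$$
\mathbb E[e_m]\le 2\kappa\,C_p\,\big(\mathbb E_P\|X\|^p\big)^{1/p}\,\sigma(Q)\,m^{-2/d}\qquad\text{for every }Q .\tag{1}
$$
Here $e_m$ is the measurement error, $\sigma(Q)^2$ is the variance of $Q$, and $\kappa$ measures the accuracy of the local estimator. The constant $C_p$ depends only on $p>2$. If $P$ has a density, the regions are disjoint sets; otherwise they may share the mass of a point. Any estimator is covered once it is clipped to an explicit interval, which never increases its error. For the uniform prior on a ball, (1) is optimal up to an absolute factor, for every $d$ and $m$.

The construction has two steps. We first couple $P$ with a wide Gaussian by entropic optimal transport. The conditional laws form a continuum of regions whose error is given by an exact identity. We then select finitely many regions so that no pair of points shares a region with more weight than before. Since optimal transport is monotone, this selection cannot increase the error for any target.

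Section 2 reviews earlier work and states the tools we use. Section 3 constructs the tessellation. Section 4 proves (1) (Theorem 7), treats the total error, and gives the lower bounds. Section 5 discusses limitations.

## 2 Related Work

We recall optimal transport in Section 2.1 and the existing error bounds in Sections 2.2 and 2.3. Section 2.4 gives two further tools.

### 2.1 Optimal transport

All distributions below have finite second moments. Let $\Sigma(\mu)$ be the covariance matrix of $\mu$, and let $\sigma(\mu)^2=\operatorname{tr}\Sigma(\mu)$. The quantity $W_2^2(\mu,\nu)$ is the least value of $\mathbb E\|X-Y\|^2$ over couplings of $\mu$ and $\nu$. The independent cost and the Gaussian estimate are
$$
IW^2=\iint\|x-y\|^2d\mu\,d\nu,\qquad GW^2=IW^2-2\operatorname{tr}\big(\Sigma(\nu)^{1/2}\Sigma(\mu)\Sigma(\nu)^{1/2}\big)^{1/2}.
$$
Both depend only on means and covariances, and $GW^2\le W_2^2\le IW^2$ (Gelbrich, 1990).

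A coupling is optimal if and only if its support is cyclically monotone (Villani, 2009). Such a support is *monotone*: any two of its points satisfy $\langle x-x',y-y'\rangle\ge0$. A monotone set has at most one point above Lebesgue-almost every $x$ (Alberti and Ambrosio, 1999).

Write $\mu\preceq\mu'$ if $\int\phi\,d\mu\le\int\phi\,d\mu'$ for all convex $\phi$. By Kantorovich duality, $W_2^2(\mu,\nu)-\int\|x\|^2d\mu$ is non-increasing in $\mu$ for this order.

We use the existence of entropic couplings (Rüschendorf and Thomsen, 1993; Nutz, 2022, Theorem 4.2).

**Theorem 1.** *For distributions $\gamma$ and $P$ on $\mathbb R^d$, there are finite Borel functions $a,b$ such that $e^{\langle\theta,x\rangle-a(\theta)-b(x)}\gamma(d\theta)P(dx)$ is a coupling of $\gamma$ and $P$.*

### 2.2 Centroidal Voronoi Tessellation

A partition $\{V_i\}_{i=1}^m$ with centroids $\hat z_i$ has clustering energy $\mathbb K=\sum_i\int_{V_i}\|x-\hat z_i\|^2dP$. Minimizers of $\mathbb K$ are CVTs (Du et al., 1999).

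Gai and Zhang call an estimator *$\epsilon$-good* if its error on two batches is at most $\epsilon$ times the sum of the traces of their unbiased covariance matrices. For a uniform prior and a $C^1$ transport map $\mathcal T$, their Theorem 7 gives
$$
\mathbb E[e_m]\le\epsilon\big(1+\operatorname{Lip}(\mathcal T)^2\big)\,\mathbb K .
$$
Their Theorem 8 states the rate $m^{-1/2}$ for the optimal CVT. Its proof applies a limit theorem for a fixed finitely supported measure to a measure that changes with $m$. Section 4.3 gives a counterexample in every dimension $d\ge5$.

### 2.3 Discretization of the Wasserstein distance

Second-order bounds are known in several settings. Lemaire et al. (2019) obtain them for one-dimensional quantizers and Lipschitz convex integrands. Carlier et al. (2023) use an integrated Taylor estimate for convex potentials, with bounded densities on compact sets. Eckstein and Nutz (2022) need only moments of order above two, but they quantize an optimal plan, so their discretization depends on the target.

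For grids that do not depend on the target, Jacobs and Phillips (2026) prove an error $\mathcal O(m^{-(1+s)/d})$ in $W_2^2$. They assume that both densities are $s$-Hölder, $s<1$, and bounded above and below. Without these assumptions their bound is $\mathcal O(m^{-1/d})$. Empirical measures of $m$ points attain $m^{-2/d}$ for $d\ge5$, under support or tail conditions on both marginals and with constants depending on $d$ (Chizat et al., 2020; Manole and Niles-Weed, 2024). They do not provide a decomposition of the prior into regions.

To our knowledge, no tessellation was known to give the second-order measurement error for an arbitrary prior and all targets at once.

### 2.4 Sampling and purification

The first tool is the Vapnik–Chervonenkis bound (Vershynin, 2018, Theorem 8.3.23).

**Theorem 2.** *There is an absolute constant $C_0$ such that the empirical measure $\mu_J$ of $J$ independent samples from any $\mu$ on $\mathbb R^k$ satisfies $\mathbb E\sup_H|\mu_J(H)-\mu(H)|\le C_0\sqrt{(k+1)/J}$, where $H$ ranges over open half-spaces.*

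The second is due to Dvoretzky et al. (1951).

**Theorem 3.** *Let $P$ be atomless, let $v_1,\dots,v_m\ge0$ be Borel functions with sum $1$, and let $g_1,\dots,g_J\in L^1(P)$. There is a Borel partition $\{V_i\}$ with $\int_{V_i}g_j\,dP=\int v_ig_j\,dP$ for all $i,j$.*

## 3 Universal Tessellation

In Section 3.1 we define the energy that governs the error, and tessellate most of the prior. In Section 3.2 we treat the remaining mass.

### 3.1 Model Construction

A *tessellation* of $P$ is a finite decomposition $P=\sum_iw_iP_i$ into distributions $P_i$, called regions, with masses $w_i>0$. Put $v_i=w_i\,dP_i/dP$, so that $\sum_iv_i=1$. The tessellation is a *partition* if each $v_i$ is the indicator of a set $V_i$. Let $\hat z_i$ be the mean of $P_i$, and put
$$
\bar P=\sum_iw_i\delta_{\hat z_i},\qquad \mathbb K=\sum_iw_i\,\sigma(P_i)^2 .
$$

Let $\mathcal M(P)$ be the set of maps $t\in L^2(P;\mathbb R^d)$ that are monotone on a set of full $P$-measure. For a distribution $\mu$ with mean $z$, define
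$$
c_t(\mu)=\int\langle x-z,t(x)\rangle\,d\mu=\frac12\iint\langle x-x',t(x)-t(x')\rangle\,d\mu\,d\mu.\tag{2}
$$
The *monotone energy* of a tessellation is
$$
\mathbb M=\sup\Big\{\sum_iw_i\,c_t(P_i):\ t\in\mathcal M(P),\ \|t\|_{L^2(P)}\le1\Big\}.
$$
The clustering energy tests only the map $t(x)=x-\mathbb E_PX$. In particular, $\mathbb K\le\sigma(P)\,\mathbb M$.

The next theorem is the main step. Its integration by parts is related to the covariance identities of entropic transport (Chewi and Pooladian, 2023) and to Stein kernels built from transport (Fathi, 2019). Its discretization is a stratified form of sensitivity sampling (Langberg and Schulman, 2010; Feldman and Langberg, 2011).

**Theorem 4.** *For each $\delta\in(0,1)$ there is $A\ge1$, depending only on $\delta$, with the following property. Let $P$ be supported in the unit ball of $\mathbb R^d$, and let $0<h\le1$. There are $k\le(A/h)^d$ distributions $P_j$ and masses $w_j>0$ such that*
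$$
\sum_jw_jP_j\le P,\qquad\sum_jw_j\ge1-\delta,\qquad\sum_jw_j\,c_t(P_j)\le h^2\|t\|_{L^2(P)}\quad\text{for all }t\in\mathcal M(P).
$$

**Proof.** Let $\varphi_u$ be the density of $N(0,u^2I)$. Set
$$
L=3/\delta,\qquad s=\sqrt d/h^2,\qquad \ell=hs/\sqrt L,\qquad\gamma=N(0,s^2I).
$$

*Step 1: a continuum of regions.* Take $a,b$ from Theorem 1. Write $r(\theta,x)=e^{\langle\theta,x\rangle-a(\theta)-b(x)}$, and let $(\Theta,X)$ have the law of this coupling. For almost every $\theta$,
$$
a(\theta)=\log\int e^{\langle\theta,x\rangle-b(x)}P(dx).
$$
Since $P$ has bounded support, the right side is finite everywhere, and we take it as the definition of $a$. Then $P_\theta=r(\theta,\cdot)P$ is a distribution with mean $\nabla a(\theta)$ for every $\theta$. The function $a$ is smooth, convex and $1$-Lipschitz.

For fixed $x$, we have $\nabla_\theta r=(x-\nabla a(\theta))r$, and $r$ grows at most exponentially in $\theta$. Gaussian integration by parts gives
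$$
\int(x-\nabla a(\theta))\,r(\theta,x)\,\gamma(d\theta)=s^{-2}\int\theta\,r(\theta,x)\,\gamma(d\theta).
$$
Take the inner product with $t(x)$ and integrate against $P$. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$
\int c_t(P_\theta)\,\gamma(d\theta)=s^{-2}\,\mathbb E\langle\Theta,t(X)\rangle\le\frac{\sqrt d}{s}\|t\|_{L^2(P)}=h^2\|t\|_{L^2(P)}.\tag{3}
$$

*Step 2: a local maximum inequality.* Let $\xi\sim N(0,\ell^2I)$ be independent of $\Theta$, and put $D(\theta)=\mathbb E\,a(\theta+\xi)-a(\theta)\ge0$. The vector $\Theta+\xi$ has the law of $\sqrt{1+\ell^2/s^2}\,\Theta$. As $a$ is $1$-Lipschitz,
$$
\int D\,d\gamma\le\frac{\ell^2}{2s^2}\,s\sqrt d=\frac d{2L}.
$$
By Markov's inequality, the compact set
$$
G=\{\theta:\ D(\theta)\le d,\ \|\theta\|^2\le Lds^2\}
$$
has $\gamma(G)\ge1-3/(2L)$.

Partition $\mathbb R^d$ into cubes of side $\ell$, and let $\mathcal U$ consist of the cubes $U$ with $\gamma(U\cap G)>0$. They lie in the centered ball of radius $2s\sqrt{Ld}$. A ball of radius $\rho\sqrt d$ has volume at most $(2\pi e\rho^2)^{d/2}$, so
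$$
|\mathcal U|\le(9L/h)^d.\tag{4}
$$

Let $\mathcal F$ be the class of functions $f(\theta)=e^{\langle\theta,y\rangle+c-\tau a(\theta)}$ with $y\in\mathbb R^d$, $c\in\mathbb R$ and $\tau\in\{1,2\}$. We claim that
$$
\sum_{U\in\mathcal U}\gamma(U)\sup_{U\cap G}f\le e^{5d}\int f\,d\gamma\qquad(f\in\mathcal F).\tag{5}
$$
Put $F=f\varphi_s$ and fix $\theta\in U\cap G$. Then
$$
\mathbb E\log F(\theta+\xi)=\log F(\theta)-\tau D(\theta)-\frac{d\ell^2}{2s^2}\ge\log F(\theta)-\frac{5d}2 .
$$
Jensen's inequality gives $F(\theta)\le e^{5d/2}(F*\varphi_\ell)(\theta)$.

Every $\theta'\in U$ satisfies $\|\theta-\theta'\|\le\ell\sqrt d$. Hence
$$
\frac{\varphi_s(\theta')}{\varphi_s(\theta)}\le e^{\|\theta\|\|\theta-\theta'\|/s^2}\le e^{d}.
$$
Also $\|u-\theta\|^2\ge\frac12\|u-\theta'\|^2-d\ell^2$ for all $u$, so
$$
\varphi_\ell(u-\theta)\le(2e)^{d/2}\varphi_{\sqrt2\ell}(u-\theta').
$$
Integrating these two bounds over $\theta'\in U$, we obtain
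$$
\gamma(U)f(\theta)\le e^d\ell^dF(\theta)\le e^{7d/2}(2e)^{d/2}\int_UF*\varphi_{\sqrt2\ell}.
$$
Take the supremum over $\theta$ and sum over $U$. Since $\int F*\varphi_{\sqrt2\ell}=\int f\,d\gamma$, this proves (5).

*Step 3: selecting finitely many regions.* Let $J=\lceil C_0^2(d+2)L^2e^{10d}\rceil$. For $f\in\mathcal F$ and $u>0$, the set $\{f>u\}$ is the preimage of an open half-space of $\mathbb R^{d+1}$ under $\theta\mapsto(\theta,a(\theta))$. By Theorem 2, each $U\cap G$ contains $J$ points whose empirical measure $\lambda_U$ differs from $\gamma_U=\gamma(\cdot\mid U\cap G)$ by at most $e^{-5d}/L$ on all these sets. Integration over $u$ gives
$$
\int f\,d\lambda_U\le\int f\,d\gamma_U+\frac{e^{-5d}}L\sup_{U\cap G}f .
$$
Define
$$
\lambda=\frac1{1+1/L}\sum_{U\in\mathcal U}\gamma(U\cap G)\,\lambda_U=\sum_{j=1}^kw_j\delta_{\theta_j}.
$$
By (5),
$$
\int f\,d\lambda\le\int f\,d\gamma\qquad(f\in\mathcal F).\tag{6}
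$$
The mass of $\lambda$ is at least $(1-\frac3{2L})(1-\frac1L)\ge1-\delta$. Moreover, $J\le(C_1L^2)^d$ for an absolute $C_1\ge1$. Thus (4) gives $k\le(A/h)^d$ with $A=9C_1L^3$.

Set $P_j=P_{\theta_j}$. For all $x,x'$, both $r(\cdot,x)$ and $r(\cdot,x)r(\cdot,x')$ belong to $\mathcal F$. Therefore (6) yields the inequalities of measures
$$
\sum_jw_jP_j\le P,\qquad\sum_jw_j\,P_j\otimes P_j\le\int P_\theta\otimes P_\theta\,\gamma(d\theta).
$$
For $t\in\mathcal M(P)$, the last integrand in (2) is nonnegative $P\otimes P$-almost everywhere. Hence $\sum_jw_jc_t(P_j)\le\int c_t(P_\theta)\,d\gamma$, and (3) completes the proof. ∎

### 3.2 Completing the Tessellation

For $2<p\le\infty$, write
$$
R_p=\big(\mathbb E_P\|X\|^p\big)^{1/p},\qquad\alpha=\frac12-\frac1p,
$$
where $R_\infty$ is the essential supremum of $\|X\|$.

**Theorem 5.** *There is a constant $C_p$, depending only on $p$, such that for all $d,m\ge1$, every $P$ on $\mathbb R^d$ with $R_p<\infty$ has a tessellation with at most $m$ regions and*
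$$
\mathbb M\le C_pR_p\,m^{-2/d}.
$$
*If $d>2/\alpha$, it can be chosen with exactly $m$ regions of mass $1/m$. In either case, if $P$ has a density, it can be chosen to be a partition.*

**Proof.** Let $d_0$ be the least integer above $2/\alpha$. Choose $\delta>0$ with $(3\delta)^{\alpha-2/d_0}\le1/8$. Take $A$ from Theorem 4 and put $A'=\delta^{-1/p}(A/\delta)^2$. We first prove the bound with constant $2A'$, by induction on $m$ and for all $P$ at once.

Put $h=(A/\delta)m^{-1/d}$. If $h>1$ or $R_p=0$, use $m$ copies of $P$ with equal masses. Then $\mathbb M\le\sigma(P)\le R_ph^2$, which suffices. This covers $m=1$.

Otherwise, the centered ball of radius $\delta^{-1/p}R_p$ has mass at least $1-\delta$. Condition $P$ on this ball, rescale, and apply Theorem 4. Undo the scaling and multiply the masses by the mass of the ball. This gives $k\le\delta m$ regions with $\sum_jw_jP_j\le P$, total mass at least $1-2\delta$, and
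$$
\sum_jw_j\,c_t(P_j)\le A'R_pm^{-2/d}\|t\|_{L^2(P)}.\tag{7}
$$
If equal masses are required, replace each $P_j$ by $\lfloor mw_j\rfloor$ copies of mass $1/m$. This loses mass at most $\delta$ and preserves (7), since $c_t\ge0$.

The uncovered part of $P$ is $qP'$, with $P'$ a distribution and $q\le3\delta$. If $q=0$ we are done. Otherwise apply the induction hypothesis to $P'$ with $m'<m$ regions. Take $m'=m-k\ge m/2$ for free masses, and the integer $m'=qm$ for equal masses. We have
$$
R_p(P')\le q^{-1/p}R_p,\qquad\|t\|_{L^2(P')}\le q^{-1/2}\|t\|_{L^2(P)}.
$$
So the new regions, with their masses multiplied by $q$, contribute at most
$$
2A'R_pm^{-2/d}\,\|t\|_{L^2(P)}\cdot q^{\alpha}(m/m')^{2/d}.
$$
The last factor is at most $4q^\alpha\le1/2$ for free masses. It equals $q^{\alpha-2/d}\le1/8$ for equal masses. Adding (7) closes the induction.

Now suppose that $P$ has a density. We show that $\mathcal M_1=\{t\in\mathcal M(P):\|t\|_{L^2(P)}\le1\}$ is totally bounded in $L^1(P)$. For a sequence $t_k\in\mathcal M_1$, the laws $\pi_k$ of $(X,t_k(X))$ are tight. Pass to a subsequence with weak limit $\pi$. Each $\pi_k\otimes\pi_k$ is concentrated on the closed set $\{\langle x-x',y-y'\rangle\ge0\}$, and so is $\pi\otimes\pi$. Hence $\pi$ has monotone support, and it is the law of $(X,t(X))$ for some map $t$. It follows that $t_k\to t$ in $P$-measure (Ambrosio et al., 2008, Lemma 5.4.1). The $L^2$ bound then gives convergence in $L^1(P)$.

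Take a finite $\eta$-net of $\mathcal M_1$ in $L^1(P)$. Apply Theorem 3 to the constant $1$, the coordinates of $x$, and the coordinates of the maps in the net. The resulting partition has the same masses and centroids as before. Since
$$
\sum_iw_ic_t(P_i)=\int\langle x,t\rangle\,dP-\sum_i\Big\langle\hat z_i,\int v_it\,dP\Big\rangle,
$$
the energy $\mathbb M$ changes by at most $2\eta\max_i\|\hat z_i\|$. For small $\eta$, the theorem follows with $C_p=4A'$. ∎

For a bounded prior, the condition $d>2/\alpha$ reads $d\ge5$. This includes the latent dimensions $8$, $64$ and $128$ used by Gai and Zhang.

## 4 Theoretical Analysis

We first bound the measurement error, for which batches are paired by the optimal plan. We then bound the total error, for which batches are formed by the assignment step of TWAE. Lower bounds and a comparison with CVT follow.

### 4.1 Measurement Error

Let $\pi$ be an optimal coupling of $P$ and $Q$, and put $\pi_i=w_i^{-1}v_i(x)\,\pi(dx,dy)$. Draw $n\ge2$ independent pairs from $\pi_i$, and let $P_{n|i}$ and $Q_{n|i}$ be their empirical marginals. The measurement error of an estimator $\widehat W^2$ is
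$$
e_m=\sum_iw_i\,\big|\widehat W^2(P_{n|i},Q_{n|i})-W_2^2(P_{n|i},Q_{n|i})\big| .
$$
For a partition and a transport map $\mathcal T$, we have $Q_{n|i}=\mathcal T_\#P_{n|i}$, and this is the error studied by Gai and Zhang.

**Definition 1.** An estimator is *$\kappa$-tight* if $|\widehat W^2-W_2^2|\le\kappa\,(IW^2-W_2^2)$ on every pair of batches of size $n$.

The cost of any coupling that is no worse than the independent one is $1$-tight. An example is the Sinkhorn coupling, at any level of regularization. Every $\kappa$-tight estimator is $\kappa$-good, because $IW^2-W_2^2\le2\sigma(\mu)\sigma(\nu)$.

In the other direction, the next theorem shows that *any* estimator becomes tight when it is clipped to $[GW^2,IW^2]$. Clipping never increases the error, since this interval contains $W_2^2$.

**Theorem 6.** *Every estimator with values in $[GW^2,IW^2]$ is $(n-1)$-tight. In particular, $GW^2$ is $(n-1)$-tight.*

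**Proof.** Let $\mathbf X,\mathbf Y$ be the centered $d\times n$ data matrices. Put $M=\mathbf X^{\top}\mathbf Y$, and let $\Lambda$ be the maximum of $\sum_kM_{k,\omega(k)}$ over permutations $\omega$. The matrices $\mathbf X\mathbf X^\top\mathbf Y\mathbf Y^\top$ and $MM^\top$ have the same nonzero eigenvalues. With $\|\cdot\|_*$ the nuclear norm, we thus have
$$
IW^2-W_2^2=2\Lambda/n,\qquad IW^2-GW^2=2\|M\|_*/n .
$$
By duality for the assignment problem, there are numbers $a_k,b_l$ with $\sum a_k+\sum b_l=\Lambda$ and $S_{kl}=a_k+b_l-M_{kl}\ge0$. The rows and columns of $M$ sum to zero. Hence $\sum_{k,l}S_{kl}=n\Lambda$ and $M=-HSH$, where $H$ is the orthogonal projection onto vectors with sum zero. Therefore
$$
\|M\|_*\le\|S\|_*\le\sum_{k,l}S_{kl}=n\Lambda .
$$
This gives $W_2^2-GW^2\le(n-1)(IW^2-W_2^2)$, and the claim follows. ∎

We can now prove the main result.

**Theorem 7.** *Let $P$ be any distribution on $\mathbb R^d$ with $R_p<\infty$ for some $p>2$, and take the tessellation of Theorem 5. For every target $Q$ of finite variance, every optimal coupling, every $n\ge2$ and every $\kappa$-tight estimator,*
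$$
\mathbb E[e_m]\le2\kappa\,\sigma(Q)\,\mathbb M\le2\kappa\,C_pR_p\,\sigma(Q)\,m^{-2/d}.
$$

**Proof.** Let $(X,Y)\sim\pi$ and $t(x)=\mathbb E[Y\mid X=x]-\mathbb EY$. The support of $\pi$ is monotone. Averaging this property over the conditional laws of $Y$ shows that $t\in\mathcal M(P)$. Also $\|t\|_{L^2(P)}\le\sigma(Q)$. The conditional law of $Y$ given $X$ is the same under $\pi_i$ as under $\pi$, so
$$
\operatorname{tr}\operatorname{Cov}_{\pi_i}(X,Y)=c_t(P_i).\tag{8}
$$
The sampled pairs $(X_k,Y_k)$ lie in a cyclically monotone set, so matching $X_k$ with $Y_k$ is optimal. On the $i$-th pair of batches, therefore,
$$
IW^2-W_2^2=\frac2n\sum_{k=1}^n\langle X_k-\bar X,Y_k-\bar Y\rangle ,
$$
where $\bar X,\bar Y$ are the batch means. By (8), this has expectation $2(1-\frac1n)c_t(P_i)$. Hence
$$
\mathbb E[e_m]\le2\kappa\Big(1-\frac1n\Big)\sum_iw_i\,c_t(P_i),\tag{9}
$$
with equality when $\widehat W^2=IW^2$ and $\kappa=1$. The definition of $\mathbb M$ and Theorem 5 finish the proof. ∎

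The same tessellation also serves unclipped $\epsilon$-good estimators when $\mathcal T$ is Lipschitz. Indeed, $\sigma(\mathcal T_\#P_i)\le\operatorname{Lip}(\mathcal T)\sigma(P_i)$, so the bound of Section 2.2 holds for any tessellation. For ours, $\mathbb K\le C_pR_p^2m^{-2/d}$.

### 4.2 Total Error

In training, the optimal plan is unknown. Given $N=mn$ encoded points with empirical distribution $Q_N$, TWAE splits them into batches $S_1,\dots,S_m$ of size $n$ by approximately minimizing
$$
\frac1N\sum_i\sum_{z\in S_i}\|z-\hat z_i\|^2 .
$$
For regions of equal mass, the minimum is $W_2^2(\bar P,Q_N)$. Let $\eta\ge0$ be the excess of the chosen assignment over this minimum. The algorithm then draws $n$ independent points from each region and computes
$$
\mathcal L=\frac1m\sum_i\widehat W^2(P_{n|i},Q_{S_i}),
$$
where $Q_{S_i}$ is the empirical distribution of $S_i$. Let $P_N=\frac1m\sum_iP_{n|i}$.

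Gai and Zhang leave the effect of this assignment unquantified. The next theorem includes it, with convex regions. The passage to convex regions is a version of Proposition 3 of Kleiner et al. (2024) that keeps the masses fixed.

**Theorem 8.** *Let $P$ have a density, with $R_p<\infty$ and $d>2/\alpha$. For each $m$, there is a partition of $P$ into $m$ convex polyhedra of equal mass with the following property. For every $n$, every data set of $N=mn$ points and every $\kappa$-tight estimator with $\kappa\ge1$,*
$$
\mathbb E\big|\mathcal L-W_2^2(P_N,Q_N)\big|\le\kappa\big(2C_pR_p\,\sigma(Q_N)\,m^{-2/d}+\eta\big).
$$

**Proof.** Start with the equal-mass tessellation of Theorem 5. For any $Q$, let $Q_i$ be the second marginal of $\pi_i$. The measure $\sum_iw_i\delta_{\hat z_i}\otimes Q_i$ couples $\bar P$ and $Q$. By (8),
$$
\mathbb K+W_2^2(\bar P,Q)\le\sum_iw_iIW^2(P_i,Q_i)=W_2^2(P,Q)+2\sum_iw_ic_t(P_i).
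$$
Consequently,
$$
\mathbb K+W_2^2(\bar P,Q)-W_2^2(P,Q)\le2C_pR_p\,\sigma(Q)\,m^{-2/d}.\tag{10}
$$
Since $\mathbb K=\int\|x\|^2d(P-\bar P)$, inequality (10) remains true when $\bar P$ increases in the order $\preceq$.

Consider all tessellations into $m$ regions of equal mass whose centroid measure dominates $\bar P$. Their functions $(v_i)$ form a weak-$*$ compact subset of $L^\infty(P)^m$, on which the centroids are continuous. Choose one that maximizes $\sum_i\|\hat z_i\|^2$.

Fix $i<j$. Put $\mu=(v_i+v_j)P$ and $z=(\hat z_i+\hat z_j)/2$. Dividing $\mu$ into two equal parts produces centroids $z\pm u$, where $u$ ranges over the convex set
$$
Z=\Big\{m\int(x-z)f\,d\mu:\ 0\le f\le1,\ \int f\,d\mu=\frac1m\Big\}.
$$
The present value $u=\hat z_i-z$ is not interior to $Z$. Otherwise we could lengthen it, or replace it by a small nonzero vector if $u=0$. That would raise the centroid measure in $\preceq$ and strictly increase $\sum_i\|\hat z_i\|^2$.

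So, for some $\omega\ne0$, the function $f=v_i/(v_i+v_j)$ maximizes $\int\langle\omega,x\rangle f\,d\mu$ under these constraints. Choose $H=\{\langle\omega,x\rangle>c\}$ with $\mu(H)=1/m$. Then
$$
\int(\langle\omega,x\rangle-c)(1_H-f)\,d\mu\le0 .
$$
The integrand is nonnegative and hyperplanes are $\mu$-null, so $f=1_H$ $\mu$-almost everywhere. Thus a hyperplane separates regions $i$ and $j$. For each region, intersect its $m-1$ open half-spaces. The resulting polyhedra $V_i$ are disjoint, and $v_i=1_{V_i}$ $P$-almost everywhere. This partition satisfies (10).

For this partition, let $\mathcal L_0$ and $\mathcal L_1$ be the values of $\mathcal L$ for the estimators $W_2^2$ and $IW^2$. Put $W=W_2^2(P_N,Q_N)$. Then $W\le\mathcal L_0\le\mathcal L_1$, so
$$
|\mathcal L-W|\le\kappa(\mathcal L_1-\mathcal L_0)+(\mathcal L_0-W)\le\kappa(\mathcal L_1-W).
$$
We have $\mathbb E\mathcal L_1=\mathbb K+W_2^2(\bar P,Q_N)+\eta$. Since $\mathbb EP_N=P$, convexity gives $\mathbb EW\ge W_2^2(P,Q_N)$. Now apply (10) with $Q=Q_N$. ∎

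### 4.3 Lower bounds

From here on, $P$ is uniform on the unit ball, as in TWAE. The bound on $\mathbb K$ below is the classical ball bound of quantization theory (Graf and Luschgy, 2000).

**Theorem 9.**

1. *Every tessellation with at most $m$ regions has $\mathbb M\ge\mathbb K\ge\frac d{d+2}m^{-2/d}$. For $Q=P$ and $\widehat W^2=IW^2$, it has $\mathbb E[e_m]\ge\frac13m^{-2/d}$.*

2. *For every partition into $m$ convex regions of equal mass, there are data sets in the unit ball such that, with exact local distances and $\eta=0$,*
$$
\liminf_{n\to\infty}\mathbb E\big|\mathcal L-W_2^2(P_N,Q_N)\big|\ge\Big(\frac{m^{-1/d}}{\sqrt{d+2}}-\frac1{\sqrt m}\Big)_+^2 .
$$

**Proof.** The points within distance $u$ of some centroid have mass at most $mu^d$. Thus
$$
\mathbb K\ge\mathbb E\min_i\|X-\hat z_i\|^2\ge\int_0^{m^{-1/d}}2u(1-mu^d)\,du=\frac d{d+2}m^{-2/d}.
$$
Also $\mathbb M\ge\mathbb K$, because $\sigma(P)\le1$. Equality in (9) gives $\mathbb E[e_m]=2(1-\frac1n)\mathbb K\ge\mathbb K$. This proves part 1.

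For part 2, convexity makes the centroids distinct. Put $s_i^2=\omega^\top\Sigma(P_i)\omega$ for a unit vector $\omega$. The inequality $\frac1m\sum s_i^2\ge\mathbb K/d$ holds on a set of directions with nonempty interior. Choose such an $\omega$ with the numbers $\langle\omega,\hat z_i\rangle$ distinct. Take data on the segment $[-\omega,\omega]$ whose empirical distributions converge to the law of $\langle\omega,X\rangle\omega$.

The components orthogonal to $\omega$ contribute equally to $\mathcal L$ and $W_2^2(P_N,Q_N)$. The contribution along $\omega$ to the latter tends to zero almost surely.

An optimal assignment sorts the data into intervals of total length at most $2$. So the numbers $\tau_i=\sigma(Q_{S_i})$ satisfy $\sum\tau_i\le1$, and hence $\sum\tau_i^2\le1$. Let $s_{i,n}$ be the standard deviation of $P_{n|i}$ along $\omega$. By Gelbrich's inequality, the contribution along $\omega$ to $\mathcal L$ is at least
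$$
\frac1m\sum_i(s_{i,n}-\tau_i)^2\ge\bigg(\Big(\frac1m\sum_is_{i,n}^2\Big)^{1/2}-\frac1{\sqrt m}\bigg)_+^2 .
$$
Since $s_{i,n}\to s_i$ almost surely, Fatou's lemma and part 1 give the claim. ∎

Part 1 shows that Theorem 7, with $p=\infty$ and $\kappa=1$, is optimal up to an absolute factor for all $d$ and $m$. The estimator $IW^2$ is $1$-good, and the transport map in part 1 is the identity. Hence the rate $m^{-1/2}$ in Theorem 8 of Gai and Zhang fails for $d\ge5$. Part 2 shows that exact local computation does not improve the exponent in our Theorem 8.

### 4.4 Comparison with CVT

For the uniform prior, the optimal CVT has the right exponent on bounded targets, but not on all targets of finite variance. The geometric estimates in the proof are of a known type (Gruber, 2004). Part 1 uses the idea of the integrated estimate of Carlier et al. (2023).

**Theorem 10.** *Let the partition minimize $\mathbb K$ among partitions into $m\ge4$ regions.*

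1. *Let $Q$ be supported in the unit ball, and let the estimator take values in $[GW^2,IW^2]$. Then $e_m\le Cm^{-2/d}$ almost surely, where $C$ depends only on $d$.*

2. *For each $\beta\in(0,1/2)$ there is a target of finite variance, independent of $m$, for which the estimator $IW^2$ has $\mathbb E[e_m]\ge c\,m^{-(2-\beta)/d}$. Here $c>0$ depends only on $d$ and $\beta$.*

**Proof.** Put $h=m^{-1/d}$, and let $c,C$ denote positive constants as in the statement. Let $x_0$ be a point of the ball farthest from the centroids, at distance $r$. By volume, $h\le r\le2$.

Delete the generator $\hat z_i$ and assign $V_i$ to $\hat z_j$. This raises the energy by $w_i\|\hat z_i-\hat z_j\|^2$. Then insert $x_0$ and assign to it the points within distance $r/4$. This lowers the energy by at least $cr^{d+2}$. By minimality,
$$
w_i\|\hat z_i-\hat z_j\|^2\ge cr^{d+2}\qquad(i\ne j).\tag{11}
$$
At least $m/2$ regions have mass at most $2/m$, and by volume two of their centroids are within $Ch$. So (11) gives $r\le Ch$. Every centroid has another within $2r$, so (11) also gives $w_i\ge ch^d$ for all $i$.

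The points of $V_i$ within distance $\epsilon h$ of the unit sphere have mass at most $C\epsilon hr^{d-1}$. For a small constant $\epsilon$, this is at most $w_i/2$. Therefore
$$
1-\|\hat z_i\|\ge\int(1-\|x\|)\,dP_i\ge ch .\tag{12}
$$

*Part 1.* Write $\mathcal T=\nabla\phi$, with $\phi$ convex and $1$-Lipschitz on $\mathbb R^d$. The regions have diameter at most $\rho=2r$. Let $D(x)$ be the average of $\phi-\phi(x)$ over $B(x,4\rho)$.

Fix a point $x\in V_i$ where $\phi$ is differentiable, and let $g\ge0$ be $\phi$ minus its tangent at $x$. A convex function is bounded by its averages over centered balls, so $g\le2^dD(x)$ on $B(x,2\rho)$. Hence $\|\nabla g\|\le2^dD(x)/\rho$ on $B(x,\rho)$. The error in region $i$ is thus at most
$$
IW^2-GW^2\le2\sigma(P_{n|i})\,\sigma(Q_{n|i})\le2^{d+1}D(x).
$$
Averaging over $x$ gives $e_m\le2^{d+1}\int D\,dP$.

For smooth $\phi$, the divergence theorem gives $\int\Delta\phi(x+v)\,P(dx)\le d$ for every $v$. Taylor's formula and $v^\top\nabla^2\phi\,v\le\|v\|^2\Delta\phi$ then give $\int D\,dP\le8d\rho^2$. Mollification extends this bound to general $\phi$, and $\rho\le Ch$ proves part 1.

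*Part 2.* On the unit ball, define the convex function
$$
\phi(x)=\int_0^1\phi_u(x)\,u^{-1-\beta}du,\qquad\phi_u(x)=(\|x\|-1+u)_+ .
$$
Its gradient has norm $\big((1-\|x\|)^{-\beta}-1\big)/\beta$, which belongs to $L^2(P)$. So $Q=(\nabla\phi)_\#P$ has finite variance, and $\nabla\phi$ is its optimal map. Equality in (9) and convexity give
$$
\mathbb E[e_m]\ge\sum_iw_i\int\langle\nabla\phi(x),x-\hat z_i\rangle\,dP_i\ge\int\phi\,d(P-\bar P).
$$
For every $u$, Jensen's inequality gives $\int\phi_u\,d(P-\bar P)\ge0$. For $u\le ch$, the function $\phi_u$ vanishes at all centroids by (12), while $\int\phi_u\,dP\ge u^2/4$. Hence
$$
\mathbb E[e_m]\ge\frac14\int_0^{ch}u^{1-\beta}\,du ,
$$
which is a positive constant times $h^{2-\beta}$. ∎

For the target and estimator in part 2, Theorem 7 gives $\mathcal O(m^{-2/d})$. The optimal CVT therefore loses a factor of order at least $m^{\beta/d}$.

## 5 Discussion and Conclusion

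We have shown that the monotone energy controls the error of the tessellated Wasserstein distance for all targets at once. Every prior with a moment of order above two has a tessellation with monotone energy $\mathcal O(m^{-2/d})$, with a constant free of the dimension. This order cannot be improved. Minimizing the clustering energy does not achieve it, because the centroids stay too far from the boundary of the support.

The result has limitations. It proves existence and gives no efficient algorithm, and the constant $C_p$ from our proof is large. The partition used in Theorem 7 need not have convex regions, although the one in Theorem 8 does. For the Gaussian estimator, Theorem 7 carries the factor $\kappa=n-1$, which Theorem 10 removes only for the uniform prior on a ball and bounded targets. We do not know whether a power diagram can always attain the bound of Theorem 5.
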